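# The limit of the explicit scheme for parabolic differential inclusions with finitely many velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit difference approximation of scalar convex parabolic differential inclusions (DFIs) on the unit cube of $\mathbb R^d$, with the velocity $u_t-\Delta u$ restricted to multiples of a small step $\varepsilon$. The Courant number $\lambda=h/\delta^2$ and $1/h$ grow at least like powers of $1/\delta$, so the scheme is unstable, and $\varepsilon\lambda\to\beta$. We assume that the values of the inclusion are uniformly bounded intervals longer than $2d\beta$ and that the initial value is nondegenerate. For integer Courant numbers and almost every smooth initial value, with respect to a Gaussian measure, we find the limit problem exactly. It is the inclusion whose values are shortened at both ends by $\kappa_d\beta$, where $\kappa_d$ is determined by the abelian sandpile and $\kappa_2=11/8$. For other Courant numbers the loss is no larger. For constant mappings and almost every initial value we also prove an entropy inequality for all limits of discrete trajectories. It yields necessary and sufficient conditions for convergence to the original problem.

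## 1. INTRODUCTION

Discrete approximation is one of the main methods in the optimal control of differential inclusions [6,17,21]. In the paper [18] Mahmudov applies it to the inclusion $u_t-\Delta u\in F(u)$ on a rectangle. He uses the explicit scheme, imposes no relation between the time step $h$ and the space step $\delta$, and passes to the limit formally. The convergence of this procedure is left open there.

Stability is not always needed in optimization. In [15] the leapfrog scheme, which is unstable for the heat equation, is shown to be stable for an optimality system. The paper [12] proves convergence without mesh conditions for dynamical optimal transport. Finite sets of velocities occur when the state space is discretized [1] and in mixed-integer control. For the latter, the works [9,19] approximate convexified trajectories by finite-valued controls, using the smoothing properties of the state equation. To our knowledge, the limit of an unstable parabolic scheme with finitely many velocities has not been determined in any case.

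The present paper determines such a limit and shows that it can be a different control problem. Take the example of [18, Remark 5.2], that is, $d=2$ and $F\equiv[-1,1]$. Let all steps in $x,y,t$ equal $1/N$, and let the control take the values in $[-1,1]$ that are multiples of $1/(4N)$. The scheme is consistent, and the discrete control sets converge to $[-1,1]$. Nevertheless, for almost every smooth initial value, the limits of the discrete trajectories are exactly the solutions of
$$u_t-\Delta u\in\Big[-\frac{21}{32},\frac{21}{32}\Big].$$
The instability makes the state pseudorandom modulo a lattice, and the choice of an admissible control on each time level becomes a sandpile problem.

We use several known ideas. Reduced configurations and the least action principle belong to sandpile theory [4,5,7]. Real heights appear in [8], and the connection with compact groups in [26]. The relation between threshold and stationary densities is studied in [13], and differential equations are obtained as limits of sandpiles in [2,23]. The counting argument of Section 6 is that of the data-rate theorems [3,22], and its constant is the Mahler measure that appears as an entropy in [16]. The paper is arranged as follows.

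In *Section 2* the continuous and discrete problems are stated, together with the three results on spanning trees that we use.

In *Section 3* we study an auxiliary inclusion on one time level. We compute its threshold density and construct solutions of small amplitude.

In *Section 4* we prove that the unstable scheme, started from a random smooth value, soon produces only time levels to which this threshold applies.

*Section 5* contains the main result, Theorem 5.1. Under the conditions of Section 2 and for almost every initial value, all trajectories of the shortened inclusion are limits of discrete trajectories. For integer Courant numbers there are no other limits.

*Section 6* treats constant mappings, with Courant numbers that need not be integers. For $F\equiv[-1,1]$, on the meshes of Section 2, convergence to the original problem for almost every initial value is equivalent to $\varepsilon h/\delta^2\to0$. For a fixed finite set and a fixed Courant number, it is equivalent to the classical stability condition.

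## 2. NECESSARY FACTS AND PROBLEM STATEMENTS

Let $d\ge1$, $D=(0,1)^d$, $P=D\times(0,T)$ and $L=\partial_t-\Delta$. The letters $c,C$ denote positive constants independent of the mesh. For $k\in\{1,2,\dots\}^d$ put $e_k(x)=\prod_i\sin\pi k_ix_i$. Let $\mathcal S$ be the space of sine series whose coefficients decay faster than every power of $|k|$.

Fix any $\alpha_0\in\mathcal S$ and any $\sigma>0$. The words *almost every $\alpha$* refer to the law on $\mathcal S$ of
$$\alpha=\alpha_0+\sum_k\sigma_kG_ke_k,\qquad \sigma_k=\sigma\exp(-\log^2|k|),\tag{1}$$
where the $G_k$ are independent standard Gaussian variables.

The continuous problem is
$$\text{minimize}\quad J[u]=\int_Pg(u,x,t)\,dx\,dt,$$
$$Lu\in F(u)\ \text{ a.e.},\qquad u(\cdot,0)=\alpha,\qquad u=0\ \text{ on }\partial D\times[0,T].\tag{PC}$$
Here $F:\mathbb R\rightrightarrows\mathbb R$ has closed graph, and its values lie in a fixed bounded interval. Empty values are allowed, so state constraints are included. The function $g$ is continuous on $\mathbb R\times\bar P$, convex in $u$, and satisfies $g\ge cu^2-C$. If $\operatorname{dom}F$ is bounded, the last condition can be met by changing $g$ outside it.

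We write $\mathcal T(F)\subset C(\bar P)$ for the set of feasible trajectories and $V(F)$ for the infimum. Recall that the solutions of $Lu=w$ with the above data converge uniformly when the right-hand sides converge weakly* in $L^\infty$.

For a finite set $Q\subset\mathbb Z^d$ and $v\in\mathbb R^Q$, extended by zero, put
$$\Delta_Qv(x)=\sum_{y\sim x}\big(v(y)-v(x)\big),\qquad x\in Q.$$
Let $N$ run through an infinite set of positive integers. Put $\delta=1/N$, $D_N=\{1,\dots,N-1\}^d$ and $\Delta_N=\Delta_{D_N}$. Let $h\to0$ be the time step, $N_t=\lfloor T/h\rfloor$ and $\lambda=hN^2$. The node $(x,j)$ represents the point $(x/N,jh)$. Given finite sets $F_N(u)\subset F(u)$, the discrete-approximate problem is
$$\text{minimize}\quad hN^{-d}\sum_{j<N_t}\sum_{x\in D_N}g\big(u^j(x),x/N,jh\big),$$
$$w^j:=\frac{u^{j+1}-u^j}{h}-N^2\Delta_Nu^j\in F_N(u^j)\quad(0\le j<N_t),\qquad u^0=\alpha.\tag{PDA}$$
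Its value is denoted by $V_N$. For $d=2$ the difference operator is that of [18], with equal space steps.

Thus $u^{j+1}=Eu^j+hw^j$, where $E=I+\lambda\Delta_N$. The restrictions of the $e_k$, $k\in D_N$, form an orthogonal basis of $\mathbb R^{D_N}$, with squared Euclidean norms $(N/2)^d$. They satisfy $Ee_k=r_ke_k$, where
$$r_k=1-\lambda\mu(k/N),\qquad \mu(\vartheta)=4\sum_i\sin^2(\pi\vartheta_i/2).$$
We identify grid functions with step functions on $P$, equal to zero outside the cells of the nodes with $j<N_t$.

**DEFINITION 2.1** *The outer limit $\mathcal L^+$ is the set of weak $L^2(P)$ limits of feasible trajectories of (PDA) along subsequences. The inner limit $\mathcal L^-$ is the set of $u\in C(\bar P)$ for which there are feasible trajectories $u_N$, for all large $N$, with $u_N-u\to0$ uniformly on the nodes.*

Clearly $\mathcal L^-\subset\mathcal L^+$, and $\mathcal L^-$ is closed in $C(\bar P)$.

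**LEMMA 2.1** *Suppose that feasible trajectories $u_N$ converge weakly to $u$ along a subsequence. Then $u$ has the initial and boundary values of (PC), and $w_N\to Lu$ weakly\* in $L^\infty$. The lower limit of the discrete costs is at least $J[u]$, and for large $N$*
$$|u_N^j(x)|\le N^{d+2}\qquad(j<N_t).\tag{2}$$

*Proof.* Let $w$ be a weak* limit point of $w_N$. For fixed $k$, the coefficient of $e_k$ in $u^j_N$ is $r_k^ju^0_k+h\sum_{i<j}r_k^{j-1-i}w^i_k$, and $r_k^j-e^{-\pi^2|k|^2jh}\to0$ uniformly in $j$. In the limit we obtain Duhamel's formula for $Lu=w$. The assertion on the costs is the lower semicontinuity theorem for convex integrands [10]. The $L^2$ bound gives $|u_N^j(x)|\le C(N^d/h)^{1/2}$. This implies (2), since $h\ge cN^{-2}$ on all meshes considered in this paper. □

The main theorem uses the following conditions.

**CONDITION M** *For some $\theta>0$ we have $N^\theta\le\lambda\le N^{2-\theta}$. Moreover, $F_N(u)=F(u)\cap\varepsilon\mathbb Z$, where $\varepsilon=\varepsilon_N\to0$. We put $\beta_N=\varepsilon\lambda$.*

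**CONDITION F** *The numbers $\beta_N$ converge to $\beta<\infty$. The graph of $F$ is convex, and $F(u)=[a(u),b(u)]$ has length greater than $2d\beta$ at each interior point $u$ of $\operatorname{dom}F$.*

We call $\alpha$ *nondegenerate* if $(\alpha(x),w)\in\operatorname{int}\operatorname{gph}F$ whenever $x\in\bar D$ and $|w|\le d\beta$. For $F\equiv[-1,1]$, the length requirement and nondegeneracy both mean $\beta<1/d$.

We now recall the facts on spanning trees. For $x\in A\subset\mathbb Z^d$, let $\operatorname{out}_A(x)$ be the number of neighbours of $x$ outside $A$. A real function $s$ is *blocked* on a finite set $Q$ if every nonempty $A\subset Q$ contains a point $x$ with $s(x)<\operatorname{out}_A(x)$. It is *reduced* if it is blocked and nonnegative. Reduced integer functions are the superstable configurations of sandpile theory.

Let $Q$ be a lattice cube with $R^d$ points, called an *$R$-cube*. Form a graph from the $dR^{d-1}(R+1)$ edges meeting $Q$, with all vertices outside $Q$ identified. Fix any order of its edges. An edge outside a spanning tree is *externally active* if it is the first edge of the cycle that it closes. Let $X$ be the number of such edges for a uniformly distributed spanning tree.

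* **(T1)** [20], see also [4]. The total mass of a uniformly distributed superstable configuration has the same law as $(d-1)R^d+dR^{d-1}-X$.
* **(T2)** [14]. The expectation $\mathbb EX$, which is the ratio of the numbers of spanning unicycles and spanning trees, satisfies $R^{-d}\mathbb EX\to(\xi_d-1)/2$. For $d\ge2$, $\xi_d$ is the expected number of neighbours of the origin on the infinite loop-erased random walk. By [11,25], $\xi_2=5/4$. For $d=1$ we have $X\le1$ and put $\xi_1=1$.
* **(T3)** [24]. If a function $f$ of sets of edges is $1$-Lipschitz for the Hamming distance, then for the uniform spanning tree $\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp(-t^2/(8(R^d+1)))$.

Finally, define
$$\kappa_d=d-\frac{\xi_d}{2},\qquad F^\beta(u)=\{w:\ [w-\kappa_d\beta,\,w+\kappa_d\beta]\subset F(u)\}.\tag{3}$$
Thus $\kappa_1=1/2$ and $\kappa_2=11/8$.

## 3. AN AUXILIARY DISCRETE INCLUSION ON ONE TIME LEVEL

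Two real functions on a cube $Q$ are *equivalent* if their difference lies in $\Delta_Q\mathbb Z^Q$. The mean of $s$ over $Q$ is denoted by $\langle s\rangle_Q$. The first lemma is standard for integer functions.

**LEMMA 3.1** *Let $Q$ be an $R$-cube.*

*(a) If $s$ is blocked, then $\langle s\rangle_Q\le d(1+1/R)$.*

*(b) If $s$ is blocked and $s'\ge0$ is equivalent to $s$, then $\langle s\rangle_Q\le\langle s'\rangle_Q$.*

*(c) Every equivalence class contains exactly one reduced function.*

*Proof.* (a) Start with $A=Q$ and repeatedly remove a point with $s(x)<\operatorname{out}_A(x)$. Each edge meeting $Q$ is counted once in the sum of these bounds.

(b) Write $s'=s-\Delta_Q\phi$. Suppose that $\min\phi<0$, and let $A$ be the set where the minimum is attained. On $A$ we have $s\ge\Delta_Q\phi\ge\operatorname{out}_A$, which is impossible. Hence $\phi\ge0$, and $\sum(s'-s)=\sum\operatorname{out}_Q(x)\phi(x)\ge0$.

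(c) If both functions are reduced, the same argument gives $\phi\ge0$ and $\phi\le0$. For existence, consider the integer $\phi$ with $s-\Delta_Q\phi\ge0$. They exist, since $(-\Delta_Q)^{-1}1$ is rational, and they are bounded below by the maximum principle. Take one with the least sum. If $s-\Delta_Q\phi\ge\operatorname{out}_A$ on a nonempty set $A$, then $\phi-1_A$ is also admissible, a contradiction. □

Write $m_Q(s)$ for the mean of the reduced function equivalent to $s$.

**PROPOSITION 3.1** *For every $\eta>0$ there is $c>0$ with the following property. If $Q$ is a sufficiently large cube, $y\in\mathbb R^Q$, and $\omega$ is uniformly distributed on $(\mathbb R/\mathbb Z)^Q$, then*
$$\mathbb P\big(|m_Q(y-\Delta_Q\omega)-\kappa_d|>\eta\big)\le e^{-c|Q|}.$$

*Proof.* The class of $y-\Delta_Q\omega$ is uniform on $\mathbb R^Q/\Delta_Q\mathbb Z^Q$. By Lemma 3.1(c), the reduced functions form a fundamental domain of this torus. A function is reduced exactly when its integer part is reduced. So the reduced representative is the sum of a uniform superstable configuration and independent uniform variables on $[0,1)$.

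The mean of the latter variables is exponentially concentrated at $1/2$, and $d-1-(\xi_d-1)/2+1/2=\kappa_d$. By (T1) and (T2), it remains to show that $|X-\mathbb EX|>\eta|Q|$ has exponentially small probability, for every $\eta>0$.

Fix $\ell$. For a set $\mathsf T$ of edges, let $\mathsf T_{>e}$ consist of its edges that come after $e$. If $\mathsf T$ is a spanning tree, then $e$ is externally active exactly when its ends are joined in $\mathsf T_{>e}$. Consider only the edges at distance greater than $\ell$ from the complement of $Q$, and choose an end $x_e$ of each. Let $X'$ count those whose ends are joined in $\mathsf T_{>e}$ by at most $\ell$ edges. Let $X''$ count those for which a self-avoiding path of $\ell$ edges of $\mathsf T_{>e}$ starts at $x_e$. Both functions are $C\ell^d$-Lipschitz, and on spanning trees
$$X'\le X\le X'+X''+C\ell R^{d-1}.\tag{4}$$

Order the edges by independent uniform labels in $[0,1]$. A tree contains at most $(2\ell+1)^d$ paths of length $\ell$ from $x_e$, because such a path is determined by its last point. Averaging over the labels and the tree gives
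$$\mathbb EX''\le C|Q|\int_0^1\min\{1,(2\ell+1)^d(1-t)^\ell\}\,dt.$$
The integral tends to zero as $\ell\to\infty$. We can therefore fix $\ell$, independently of $R$, and then an order of the edges, so that $\mathbb EX''\le\eta|Q|/4$. The law of $X$ does not depend on the order.

By (T3), both $X'$ and $X''$ lie within $\eta|Q|/4$ of their expectations, except with probability $4e^{-c|Q|}$. For large $R$, (4) then gives $|X-\mathbb EX|\le\eta|Q|$. □

We next solve a two-sided inclusion in a prescribed class modulo 1.

**THEOREM 3.1** *Let $\omega\in(\mathbb R/\mathbb Z)^{D_N}$ and $C_0\ge2d$. Let $f_\pm:D_N\to[0,C_0]$ satisfy $f_++f_-\ge2d$. Assume the following for each choice of the sign:*

*(\*) if $\psi\equiv\pm\omega\pmod1$, $|\Delta_N\psi|\le C_0$, and $f_\pm-\Delta_N\psi$ is blocked on an $R$-cube $Q\subset D_N$, then $\langle\Delta_N\psi\rangle_Q>0$.*

*Then there is $\psi\equiv\omega\pmod1$ with*
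$$-f_-\le\Delta_N\psi\le f_+,\qquad|\psi|\le CR^2,$$
*where $C$ depends only on $d$ and $C_0$.*

*Proof.* Among the functions $\psi\equiv\omega$ with $\psi\ge0$ and $\Delta_N\psi\le f_+$, choose one with the least sum and call it $\psi_+$. As in Lemma 3.1(c), such functions exist, and $f_+-\Delta_N\psi_+$ is blocked on $\{\psi_+\ge1\}$. Taking one-point sets gives $\Delta_N\psi_+>-2d$ there. At the other points the same bound follows from $\Delta_N\psi_+\ge-2d\psi_+$. Hence $|\Delta_N\psi_+|\le C_0$.

Put $H=\max\psi_+$. The values of $\psi_+$ at neighbouring points differ by at most $C\sqrt H$. To see this, extend $\psi_+$ to an odd periodic function on $\mathbb Z^d$, and let $\Delta_{\mathbb Z}$ be the Laplacian of the whole lattice. First differences of $e^{t\Delta_{\mathbb Z}}$ have norm at most $Ct^{-1/2}$ on $\ell^\infty$, since the one-dimensional kernel is unimodal with maximum $O(t^{-1/2})$. Now use
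$$\psi_+=e^{H\Delta_{\mathbb Z}}\psi_+-\int_0^He^{t\Delta_{\mathbb Z}}\Delta_{\mathbb Z}\psi_+\,dt.$$

Next extend $\psi_+$ by zero, and choose an $R$-cube $Q\subset\mathbb Z^d$ on which its mean is largest. Suppose that $Q\subset\{\psi_+\ge1\}$. Then $Q\subset D_N$, and comparison with the $2d$ unit translates of $Q$ gives $\langle\Delta_N\psi_+\rangle_Q\le0$. This contradicts (\*). So $Q$ contains a point where $\psi_+<1$, and
$$H-CR\sqrt H\le\langle\psi_+\rangle_Q\le1+CR\sqrt H.$$
Therefore $H\le CR^2$.

Applying this to $-\omega$ and $f_-$ and changing the sign, we obtain $\psi_-\equiv\omega$ with $-CR^2\le\psi_-\le0$ and $\Delta_N\psi_-\ge-f_-$.

Finally, among the functions $\psi\equiv\omega$ with $\psi_-\le\psi\le\psi_+$ and $\Delta_N\psi\le f_+$, take one with the least sum. Where $\psi=\psi_-$, we have $\Delta_N\psi\ge\Delta_N\psi_-\ge-f_-$. At any other point $\psi$ cannot be lowered by one, so $\Delta_N\psi>f_+-2d\ge-f_-$. □

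## 4. THE DISCRETE-APPROXIMATE PROBLEM WITH A RANDOM INITIAL VALUE

Assume Condition M and put
$$R=\lceil\log^2N\rceil,\qquad K=\lceil(d+5)/\theta\rceil.$$
Every fixed power of $R$ is $o(\lambda)$. In the variables $v^j=u^j/(h\varepsilon)$ the scheme becomes
$$z^j=Ev^{j-1},\qquad v^j=z^j+\phi^j,\qquad\phi^j=w^{j-1}/\varepsilon\in\mathbb Z^{D_N}.\tag{5}$$

When a time level is restricted to a cube, the time difference and the values outside the cube act as unknown sources. The next definition allows for them.

For an $R$-cube $Q$, let $Y_Q$ be the space of all $y\in\mathbb R^Q$ such that $\Delta_Q^Ky$ vanishes at the points whose lattice distance from the complement of $Q$ exceeds $K+1$. Since $\Delta_Q$ is invertible, $\dim Y_Q\le CR^{d-1}$. This space contains the constants and all functions supported at distance one from the complement. In particular, for $Q\subset D_N$ and $v\in\mathbb R^{D_N}$,
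$$(\Delta_Nv)|_Q-\Delta_Q(v|_Q)\in Y_Q.\tag{6}$$
Let $B_Q$ be the ball of radius $N^{d+5}$ in $Y_Q$, in the maximum norm.

**DEFINITION 4.1** *A function $z\in\mathbb R^{D_N}$ is $\eta$-typical on $Q$ if the following holds. Whenever $s=y-\Delta_Qv$, where $y$ is within $\eta$ of $B_Q$ and $v\equiv z|_Q$ or $v\equiv-z|_Q\pmod1$, we have*
$$s\ge0\ \Rightarrow\ \langle s\rangle_Q\ge\kappa_d-5\eta,\qquad s\text{ blocked}\ \Rightarrow\ \langle s\rangle_Q\le\kappa_d+5\eta.$$
*It is $\eta$-typical if it is $\eta$-typical on every $R$-cube $Q\subset D_N$.*

**LEMMA 4.1** *For fixed $\eta$ and large $N$, there is a set $Z_Q\subset(\mathbb R/\mathbb Z)^Q$ of measure at most $e^{-cR^d}$ such that $z$ is $\eta$-typical on $Q$ whenever the class of $z|_Q$ lies outside $Z_Q$.*

*Proof.* The ball $B_Q$ has an $\eta$-net with at most $\exp(CR^{d-1}\log N)$ points. Let $Z_Q$ consist of the $\omega$ for which
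$$|m_Q(y'\pm2\eta\pm\Delta_Q\omega)-\kappa_d|>\eta$$
for some point $y'$ of the net and some choice of signs. Since $\log N=o(R)$, Proposition 3.1 gives the bound on its measure.

Given $y$, choose $y'$ in the net with $|y-y'|\le2\eta$. Then
$$s-4\eta\le y'-2\eta-\Delta_Qv\le s\le y'+2\eta-\Delta_Qv\le s+4\eta.$$
If $s\ge0$, the fourth function in this chain is nonnegative. If $s$ is blocked, so is the second. In either case, compare that function with its reduced representative by Lemma 3.1(b). □

If $\lambda$ is an integer, the class of $z^j$ modulo 1 does not depend on the control. For other $\lambda$ it does, and we must restrict how the control is chosen.

Let $\gamma^j(x)$ be independent uniform variables on $[0,\eta)$, independent of $\alpha$. The grids $\gamma^j(x)+\eta\mathbb Z$ divide $\mathbb R^{D_N}$ into *cells*. A *rule* chooses the integer function $\phi^j$ in (5) as a measurable function of the following data only:

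* the shifts $\gamma^j$;
* the cell containing $z^j$;
* the variables $G_k$ with $\pi^2|k|^2h\le1$.

This function may depend on $N$ and $j$, and no constraint is imposed on its values.

**THEOREM 4.1** *Assume Condition M, and fix $\eta>0$ and a rule. Almost surely, for all large $N$, the functions $z^j$ with $\log^3N\le j\le N_t$ are $\eta$-typical.*

*Proof.* Fix $j$ and an $R$-cube $Q\subset D_N$. We construct a perturbation of the initial value that makes $z^j|_Q$ uniform modulo 1 and hardly changes the earlier levels.

Let $\Pi$ be the orthogonal projection onto the modes with $|r_k|\ge2$. For $p\in\mathbb R^Q$, extended by zero, put
$$M_ip=\lambda^{-K}E^{K+i-j}\Pi p,\qquad0\le i\le j,$$
where negative powers are taken on the range of $\Pi$. Then $M_{i+1}=EM_i$. Write $\|\cdot\|$ for the Euclidean norm. For $0\le l\le K$,
$$M_{j-l}p=\lambda^{-l}(\Delta_N+\lambda^{-1})^{K-l}p+\rho_l,\qquad\|\rho_l\|\le(2/\lambda)^K\|p\|.\tag{7}$$
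For $l>K$,
$$\|M_{j-l}p\|\le\lambda^{-K}2^{K-l}\|p\|.\tag{8}$$

If $\|p\|=1$, Jensen's inequality gives
$$\langle(-\Delta_N)^Kp,p\rangle\ge\langle-\Delta_Qp,p\rangle^K\ge cR^{-2K}.$$
By (7), $M_jp=\Delta_N^Kp+O(1/\lambda)$. So for large $N$ the map $p\mapsto(M_jp)|_Q$ is invertible, with inverse of norm at most $CR^{2K}$. Let $\mathcal P$ be the preimage of $[0,1)^Q$. Its elements satisfy $\|p\|\le CR^{2K+d}$.

The first term in (7) is supported within distance $K$ of $Q$. Also, $\lambda^{-K}\le N^{-d-5}$, and there are at most $TN^{d+2}$ nodes. Hence
$$\sum_{i<j}\sum_xl_{i,x}\le CR^{2K+2d}\big(\lambda^{-1}+N^{-3}\big)\to0,\qquad l_{i,x}:=2\sup_{p\in\mathcal P}|M_ip(x)|.\tag{9}$$

Let $p$ be uniform on $\mathcal P$ and independent of all other variables. Replace $v^0$ by $v^0+M_0p$. This amounts to shifting the variables $G_k$ with $k\in D_N$ and $|r_k|\ge2$, none of which is used directly by the rule. By (1) and (8), the shift has length at most $2^{-j}e^{C\log^2N}$. A shift of a standard Gaussian vector changes the probability of any event by at most its length. So the replacement changes probabilities by at most $e^{-c\log^3N}$.

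Now condition on all the $G_k$. Let $n_i$ be the number of different histories $(\phi^1,\dots,\phi^i)$ that occur as $p$ runs through $\mathcal P$. The set of these histories depends only on $\gamma^1,\dots,\gamma^i$. For a given history of length $i-1$, the function $z^i$ is a fixed vector plus $M_ip$. Its coordinate $x$ thus lies in an interval of length $l_{i,x}$, which meets on average $1+l_{i,x}/\eta$ intervals of the shifted grid. By independence and (9),
$$\mathbb En_{j-1}\le\prod_{i<j}\prod_x(1+l_{i,x}/\eta)\le2.$$

For each history of length $j-1$, a fixed vector plus $(M_jp)|_Q$ is uniform modulo 1. Summing over the histories and undoing the replacement, we obtain
$$\mathbb P(z^j|_Q\in Z_Q)\le2e^{-cR^d}+e^{-c\log^3N}.$$
The sum over $Q$, $j$ and $N$ is finite. The Borel–Cantelli lemma and Lemma 4.1 complete the proof. □

## 5. THE LIMIT PARABOLIC DFI

**THEOREM 5.1** *Assume Conditions M and F, and define $F^\beta$ by (3). For almost every nondegenerate $\alpha\in\mathcal S$ the following statements hold.*

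*(i) $\mathcal T(F^\beta)\subset\mathcal L^-\subset\mathcal L^+\subset\mathcal T(F)$.*

*(ii) If the Courant numbers $\lambda$ are integers, then $\mathcal L^-=\mathcal L^+=\mathcal T(F^\beta)$.*

*If $\beta=0$, then (i) holds for every nondegenerate $\alpha\in\mathcal S$.*

*Proof.* The inclusion $\mathcal L^+\subset\mathcal T(F)$ follows from Lemma 2.1, because $\operatorname{gph}F$ is closed and convex.

*Step 1. Smooth trajectories.* Put $\Gamma=\operatorname{gph}F^\beta$, a closed convex set. Consider the smooth functions on $\bar P$ that vanish near the parabolic boundary, and fix a countable uniformly dense subset $\mathcal W$ of them. Call $\bar w\in\mathcal W$ *strict* if the solution of $L\bar u=\bar w$ with the data of (PC) satisfies $(\bar u,\bar w)\in\operatorname{int}\Gamma$ on $\bar P$. We show that these solutions are dense in $\mathcal T(F^\beta)$.

Let $\hat u$ solve $L\hat u=0$ with the same data. Its values lie in $\alpha(\bar D)$, so $(\hat u,0)\in\operatorname{int}\Gamma$ by nondegeneracy. Given $u\in\mathcal T(F^\beta)$, replace it by $(1-s)u+s\hat u$ with small $s>0$. Then $(u,Lu)$ and $(\hat u,0)$ take values in a compact convex set $\Gamma'\subset\operatorname{int}\Gamma$.

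Let $\chi$ be a smooth cutoff, $0\le\chi\le1$, that vanishes near the parabolic boundary and equals one at distance at least $\rho$ from it. Let $\varphi$ be a mollifier that averages over earlier times, so narrow that convolutions are defined on the support of $\chi$. Put $\bar w=\chi\,(\varphi*Lu)$. The pair
$$\big(\chi\,(\varphi*u)+(1-\chi)\hat u,\ \bar w\big)$$
takes values in $\Gamma'$. As $\rho\to0$, its first component tends uniformly to $u$, since $u=\hat u$ on the parabolic boundary. Also $\bar w\to Lu$ weakly*, so $\bar u\to u$ uniformly. Thus $(\bar u,\bar w)\in\operatorname{int}\Gamma$ for small $\rho$, and this persists when $\bar w$ is replaced by a nearby element of $\mathcal W$.

For (i) it therefore suffices to show that $\bar u\in\mathcal L^-$ for every strict $\bar w$.

*Step 2. The error equation and the case $\beta=0$.* Let $\alpha_N$ be the part of the sine series of $\alpha$ with $\pi^2|k|^2h\le1$. Let $\bar u_N$ be the solution with control $\bar w$ and initial value $\alpha_N$. Since $h\le N^{-\theta}$, the difference $\bar u_N-\bar u$ and each of its derivatives decay faster than every power of $N$.

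Put $\bar v^j=\bar u_N^j/(h\varepsilon)$ and $\psi^j=v^j-\bar v^j$. By consistency, every solution of (5) satisfies
$$u^j=\bar u_N^j+h\varepsilon\psi^j,\qquad w^j=\bar w^j-\beta_N\Delta_N\psi^j+\varepsilon(\psi^{j+1}-\psi^j)+o(1).\tag{10}$$
Here and below $o(1)$ is uniform over the nodes. The initial error $h\varepsilon\psi^0=\alpha-\alpha_N$ contributes $o(1)$ to (10).

If $\beta=0$, choose $\phi^j$ so that $|\psi^j|\le1/2$ for $j\ge1$. Then $(u^j,w^j)=(\bar u^j,\bar w^j)+o(1)$, and the trajectory is feasible for large $N$. This proves the theorem for $\beta=0$. From now on $\beta>0$.

*Step 3. Construction of feasible trajectories.* For $\bar w\in\mathcal W$ and rational $\eta>0$, put
$$f_+=\frac{\bar w-a(\bar u_N)}{\beta}-5d\eta,\qquad f_-=\frac{b(\bar u_N)-\bar w}{\beta}-5d\eta.$$
Define a rule as follows. Take the first integer function $\phi^j$, in a fixed enumeration, such that for every $z$ in the current cell the function $\psi=z+\phi^j-\bar v^j$ satisfies
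$$-f^j_--4d\eta\le\Delta_N\psi\le f_+^j+4d\eta,\qquad|\psi|\le R^3.\tag{11}$$
Take $\phi^j=0$ if there is no such function or if $f_\pm^j$ are undefined. There are countably many of these rules. By Fubini's theorem, for almost every $\alpha$ the shifts can be chosen so that the conclusion of Theorem 4.1 holds for all of them.

Fix such a nondegenerate $\alpha$ and a strict $\bar w$. On some interval $[0,t_0]$ we have $\bar w=0$ and $\bar u=\hat u$. By Condition F, strictness and nondegeneracy, we can choose $\eta$ so that for large $N$
$$f_++f_-\ge2d,\qquad f_\pm\ge\kappa_d+6\eta,\qquad f_\pm\ge d+\eta\ \text{ for }t\le t_0.\tag{12}$$
The functions $f_\pm$ are bounded and equicontinuous, because $a$ and $b$ are continuous in the interior of $\operatorname{dom}F$.

We verify hypothesis (\*) of Theorem 3.1 for $\omega=z^j-\bar v^j$. Suppose that $\psi\equiv\pm\omega$, $|\Delta_N\psi|\le C_0$, and $s=f^j_\pm-\Delta_N\psi$ is blocked on $Q$. We must show that $\langle s\rangle_Q<\langle f^j_\pm\rangle_Q$.

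If $j<\log^3N$, then $jh\le t_0$, and this follows from Lemma 3.1(a) and (12).

Otherwise $z^j$ is $\eta$-typical. Put $v=\psi\pm\bar v^j$. Then $v\equiv\pm z^j$ and
$$s=\big(f^j_\pm\pm\Delta_N\bar v^j\big)-\Delta_Nv.$$
We have $\Delta_N\bar v^j=(\Delta\bar u)^j/\beta+o(1)$, so the bracket is bounded and has oscillation $o(1)$ on $Q$. Moreover, $|v|\le CN^2$ by the maximum principle. By (6), $s|_Q$ has the form required in Definition 4.1. Hence $\langle s\rangle_Q\le\kappa_d+5\eta$, and (12) gives the claim.

Theorem 3.1 now provides an integer function $\phi$ such that $\psi=z^j+\phi-\bar v^j$ satisfies $-f_-^j\le\Delta_N\psi\le f_+^j$ and $|\psi|\le CR^2$. Moving $z^j$ within its cell changes $\Delta_N\psi$ by at most $4d\eta$. So the rule always finds a function, and (11) holds for $\psi^j$, $1\le j\le N_t$. It also holds for $\psi^0=o(1)$.

Since $\varepsilon R^3\to0$, relations (10) and (11) give $u^j=\bar u^j+o(1)$ and
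$$a(\bar u^j)+d\eta\beta-o(1)\le w^j\le b(\bar u^j)-d\eta\beta+o(1).$$
By construction $w^j\in\varepsilon\mathbb Z$. The trajectory is therefore feasible for large $N$, which proves (i).

*Step 4. Integer Courant numbers.* Now $E$ is an integer matrix, so every solution of (5) satisfies $v^j\equiv E^jv^0\pmod1$. Apply Theorem 4.1 to the rule $\phi^j=0$. For almost every $\alpha$, every rational $\eta>0$ and all large $N$, the levels $v^j$ with $j\ge\log^3N$ are $\eta$-typical, simultaneously for all feasible trajectories.

Let feasible trajectories converge weakly to $u$ along a subsequence. Put
$$A_i=\max_{j<N_t-i}\ \max_x|\Delta_N^iu^j(x)|.$$
The identity $\Delta_Nu^j=\lambda^{-1}(u^{j+1}-u^j)-N^{-2}w^j$ gives $A_{i+1}\le2A_i/\lambda+CN^{-2}$ for $i<K$. By (2) and the choice of $K$, we obtain $A_K\le CN^{-2}$.

Let $c_0+c_1u$ be an affine minorant of $a$ on $\operatorname{dom}F$. For $\log^3N\le j\le N_t-K-2$, put
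$$s=\frac{w^j-c_0-c_1u^j}{\beta_N}=q-\frac{c_0}{\beta_N}-\Delta_Nv^j,\qquad q=\frac1{\beta_N}\Big(\frac{u^{j+1}-u^j}{h}-c_1u^j\Big).$$
Then $s\ge0$, $|\Delta_N^Kq|\le C/\lambda$, and $|q|+|v^j|\le CN^{d+4}$.

On an $R$-cube $Q\subset D_N$, define $q'=\Delta_Q^{-K}\big((\Delta_N^Kq)|_Q\big)$. The maximum principle gives $|q'|\le CR^{2K}/\lambda=o(1)$. Furthermore $q|_Q-q'\in Y_Q$, because $\Delta_Q^K(q|_Q)$ and $\Delta_N^Kq$ agree at distance greater than $K$ from the complement of $Q$. Together with (6), this shows that Definition 4.1 applies to $s|_Q$. Hence
$$\langle w^j-c_0-c_1u^j\rangle_Q\ge\beta_N(\kappa_d-5\eta).$$

The cubes have diameter $O(R/N)$ in $D$, and they tile $D_N$ apart from a strip of vanishing volume. Passing to the weak limit and letting $\eta\to0$, we obtain $Lu\ge c_0+c_1u+\kappa_d\beta$ almost everywhere. On $\operatorname{dom}F$ the function $a$ is the supremum of countably many affine minorants, so $Lu\ge a(u)+\kappa_d\beta$. The same argument with $-v^j$ and affine majorants of $b$ gives $Lu\le b(u)-\kappa_d\beta$. Thus $u\in\mathcal T(F^\beta)$. □

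**COROLLARY 5.1** *Assume Conditions M and F, with integer Courant numbers. For almost every nondegenerate $\alpha$ and every cost $g$ as in Section 2, we have $V_N\to V(F^\beta)$. Every sequence of optimal discrete trajectories has a subsequence that converges weakly to an optimal trajectory for $F^\beta$.*

*Proof.* Theorem 5.1(i) gives $\limsup V_N\le V(F^\beta)<\infty$. By the lower bound on $g$, optimal discrete trajectories are bounded in $L^2$. Their weak limits lie in $\mathcal T(F^\beta)$ by Theorem 5.1(ii), and Lemma 2.1 gives the opposite inequality. □

**REMARK 5.1** Consider the problem of [18, Remark 5.2], with $d=2$, velocities in $[-1,1]$ and $g=u$. Add the state constraint $|u|\le\max|\alpha|+T+1$, or any larger integer bound; it is inactive in (PC). The optimal control is $-1$. Take $\delta=h=1/N$ and $\varepsilon=1/(4N)$, so that $\lambda=N$ and $\beta=1/4$. For almost every $\alpha$, the optimal discrete controls converge weakly to the constant $-21/32$.

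## 6. MODEL PROBLEMS WITH A CONSTANT SET-VALUED MAPPING

We now obtain a restriction on $\mathcal L^+$ that does not require $\lambda$ to be an integer. We consider two models.

**(A)** The Courant number $\lambda$ is fixed, and $F\equiv F_N\equiv U$ is a nonempty finite set. Put
$$Z(p)=\sum_{w\in U}e^{pw},\qquad\mathfrak m=\int_D\log^+|1-\lambda\mu(\vartheta)|\,d\vartheta.$$

**(B)** Condition M holds, $F\equiv[-1,1]$, and $\beta_N\to\beta\in(0,\infty]$. Put
$$Z(p)=\int_{-1}^1e^{pw}\,dw,\qquad\mathfrak m=\log\beta+\int_D\log\mu(\vartheta)\,d\vartheta.$$

In both cases let $\mathcal H(w)=\inf_p\{\log Z(p)-pw\}$. This is the largest entropy of a distribution of velocities with mean $w$, understood as differential entropy in (B). In (A), Jensen's formula shows that $\mathfrak m$ is the logarithmic Mahler measure of the stencil $z-1-\lambda\sum_i(x_i-2+x_i^{-1})$. It is positive exactly when $\lambda>1/(2d)$.

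**THEOREM 6.1** *In either model, for almost every $\alpha$, each $u\in\mathcal L^+$ satisfies*
$$\int_0^t\int_D\mathcal H(Lu)\,dx\,ds\ge\mathfrak m\,t,\qquad0<t\le T.\tag{13}$$
*In particular, if $\mathfrak m>\log Z(0)$, then $\mathcal L^+$ is empty and $V_N\to+\infty$.*

*Proof.* Fix rational numbers $t\in(0,T)$ and $\eta>0$, and a polynomial $p$ on $\bar P$ with rational coefficients. Put $j=\lfloor t/h\rfloor$, $n=|D_N|$ and
$$\mathfrak m_N=\frac1n\sum_{k\in D_N}\log^+|r_k|,\qquad Z_N(p)=\sum_{w\in F_N}e^{pw}.$$

Fix a control $W=(w^0,\dots,w^{j-1})$. For $k\in D_N$, the coefficient of $e_k$ in $u^j$ is $r_k^j\sigma_kG_k$ plus a term independent of all $G_l$, $l\in D_N$. If (2) holds at level $j$, all these coefficients are at most $2^dN^{d+2}$ in modulus. Using only the modes with $|r_k|>1$, we see that this event has probability at most
$$\exp(-jn\mathfrak m_N+Cn\log^2N).$$

Give $W$ the weight $\prod_{i<j}\prod_xe^{p^i(x)w^i(x)}/Z_N(p^i(x))$. The weights sum to one, so at most $e^{jn(\mathfrak m_N-\eta)}$ controls have weight at least $e^{-jn(\mathfrak m_N-\eta)}$. The probability that one of them satisfies (2) is at most $\exp(-\eta jn+Cn\log^2N)$. This is summable, since $j$ grows at least like a power of $N$. Hence, almost surely and for large $N$, every trajectory satisfying (2) obeys
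$$\frac1{jn}\sum_{i<j}\sum_x\big(\log Z_N(p^i(x))-p^i(x)w^i(x)\big)\ge\mathfrak m_N-\eta.\tag{14}$$

In model (A), $Z_N=Z$ and $\mathfrak m_N\to\mathfrak m$. In model (B), add $\log\varepsilon$ to both sides of (14). We have $\varepsilon Z_N\to Z$ locally uniformly. The function $\log^+|1-\lambda\mu|-\log\lambda$ tends to $\log\mu$ and is at least $\log(\mu/2)$. Since $\mu$ increases in each coordinate, Fatou's lemma gives $\liminf(\mathfrak m_N+\log\varepsilon)\ge\mathfrak m$.

By Lemma 2.1, for almost every $\alpha$ and all $u\in\mathcal L^+$,
$$\int_0^t\int_D\big(\log Z(p)-p\,Lu\big)\,dx\,ds\ge\mathfrak m\,t.$$
By approximation this holds for all $t\le T$ and all bounded measurable $p$. Let $p$ minimize the integrand pointwise over $[-M,M]$. As $M\to\infty$, the integrands decrease to $\mathcal H(Lu)$ and stay below $\log Z(0)$. Monotone convergence gives (13).

The last assertion follows from $\mathcal H\le\log Z(0)$ and the lower bound on $g$. □

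Say that the approximation *converges at $\alpha$* if $V_N\to V(F)$ for every cost $g$ as in Section 2.

**COROLLARY 6.1** *(a) In model (A), the approximation converges at every $\alpha\in\mathcal S$ if $\lambda\le1/(2d)$. Otherwise it fails to converge at almost every $\alpha$.*

*(b) Let Condition M hold with $F\equiv[-1,1]$. The approximation converges at every $\alpha\in\mathcal S$ if $\varepsilon h/\delta^2\to0$. Otherwise it fails to converge at almost every $\alpha$.*

*Proof.* The positive part of (a) is classical. Controls with values in $U$ that are constant on finitely many boxes are weakly* dense among the controls with values in $\operatorname{co}U$. Thus $V(U)=V(\operatorname{co}U)$, and Lemma 2.1 gives $\liminf V_N\ge V(U)$. For $\lambda\le1/(2d)$, the operator $E$ is a contraction in the maximum and Euclidean norms. Sampling such a control therefore gives bounded discrete trajectories that converge in $L^2$. This yields the opposite inequality.

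The positive part of (b) follows from Theorem 5.1 with $\beta=0$ and Lemma 2.1.

For the negative part of (b), first pass to a subsequence that falls under model (B). In both cases let $w_*$ be the largest element of $F$, and let $u_*$ be the trajectory with constant control $w_*$. Take $g=(u-M)^2$ with $M>\max u_*$. By the comparison principle, $u_*$ is the only minimizer for $\operatorname{co}F$. If $V_N\to V(F)$, then Lemma 2.1 gives $u_*\in\mathcal L^+$. But $\mathcal H(w_*)=0<\mathfrak m$ in (A), and $\mathcal H(w_*)=-\infty$ in (B). This contradicts (13). □

**REMARK 6.1** For $d=2$ we have $\int_D\log\mu=4G/\pi$, where $G$ is Catalan's constant. So in model (B) there are almost surely no bounded sequences of trajectories when $\beta>2e^{-4G/\pi}\approx0.623$, while Theorem 5.1 applies for $\beta<1/2$. An exceptional set of initial values is unavoidable in Theorem 6.1, since $u\equiv0$ is feasible whenever $\alpha=0$ and $0\in F_N$.

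## 7. CONCLUSION

For scalar convex parabolic DFIs satisfying Conditions M and F, we have found the limit of the explicit scheme with finitely many velocities, for integer Courant numbers and almost every nondegenerate smooth initial value. In the plane, the Hamiltonian $H_F(u,v^*)$ of [18] is replaced in the limit by $H_F(u,v^*)-\frac{11}{8}\beta|v^*|$. A formal passage to the limit does not detect this term.

For non-integer Courant numbers and $\beta>0$ we have not determined the limit. We have only the bounds of Theorem 5.1(i) and, for the models of Section 6, inequality (13). We do not know whether (13) describes the limit for generic Courant numbers. Inclusions with shorter values, and systems, also remain open. All the results concern exact solutions of (PDA), with no tolerance in the constraints.

## REFERENCES

[1] W.-J. BEYN AND J. RIEGER, *Numerical fixed grid methods for differential inclusions*, Computing 81 (2007), pp. 91–106.

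[2] A. BOU-RABEE, *Convergence of the random Abelian sandpile*, Ann. Probab. 49 (2021), pp. 3168–3196.

[3] F. COLONIUS AND C. KAWAN, *Invariance entropy for control systems*, SIAM J. Control Optim. 48 (2009), pp. 1701–1721.

[4] S. CORRY AND D. PERKINSON, *Divisors and Sandpiles*, Amer. Math. Soc., Providence, 2018.

[5] D. DHAR, *Self-organized critical state of sandpile automaton models*, Phys. Rev. Lett. 64 (1990), pp. 1613–1616.

[6] A. L. DONTCHEV AND F. LEMPIO, *Difference methods for differential inclusions: a survey*, SIAM Rev. 34 (1992), pp. 263–294.

[7] A. FEY, L. LEVINE AND Y. PERES, *Growth rates and explosions in sandpiles*, J. Stat. Phys. 138 (2010), pp. 143–159.

[8] A. GABRIELOV, *Abelian avalanches and Tutte polynomials*, Physica A 195 (1993), pp. 253–274.

[9] F. M. HANTE AND S. SAGER, *Relaxation methods for mixed-integer optimal control of partial differential equations*, Comput. Optim. Appl. 55 (2013), pp. 197–225.

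[10] A. D. IOFFE, *On lower semicontinuity of integral functionals. I*, SIAM J. Control Optim. 15 (1977), pp. 521–538.

[11] R. W. KENYON AND D. B. WILSON, *Spanning trees of graphs on surfaces and the intensity of loop-erased random walk on planar graphs*, J. Amer. Math. Soc. 28 (2015), pp. 985–1030.

[12] H. LAVENANT, *Unconditional convergence for discretizations of dynamical optimal transport*, arXiv:1909.08790.

[13] L. LEVINE, *Threshold state and a conjecture of Poghosyan, Poghosyan, Priezzhev and Ruelle*, Comm. Math. Phys. 335 (2015), pp. 1003–1017.

[14] L. LEVINE AND Y. PERES, *The looping constant of $\mathbb Z^d$*, Random Structures Algorithms 45 (2014), pp. 1–13.

[15] B. LI, J. LIU AND M. XIAO, *A new multigrid method for unconstrained parabolic optimal control problems*, J. Comput. Appl. Math. 326 (2017), pp. 358–373.

[16] D. LIND, K. SCHMIDT AND T. WARD, *Mahler measure and entropy for commuting automorphisms of compact groups*, Invent. Math. 101 (1990), pp. 593–629.

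[17] E. N. MAHMUDOV, *Approximation and Optimization of Discrete and Differential Inclusions*, Elsevier, Boston, 2011.

[18] E. N. MAHMUDOV, *Optimization of the first mixed boundary value problem for parabolic differential inclusions in a three spatial dimension*, arXiv preprint, March 2021.

[19] P. MANNS AND C. KIRCHES, *Multidimensional sum-up rounding for elliptic control systems*, SIAM J. Numer. Anal. 58 (2020), pp. 3427–3447.

[20] C. MERINO LÓPEZ, *Chip firing and the Tutte polynomial*, Ann. Comb. 1 (1997), pp. 253–259.

[21] B. S. MORDUKHOVICH, *Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions*, SIAM J. Control Optim. 33 (1995), pp. 882–915.

[22] G. N. NAIR AND R. J. EVANS, *Stabilizability of stochastic linear systems with finite feedback data rates*, SIAM J. Control Optim. 43 (2004), pp. 413–436.

[23] W. PEGDEN AND C. K. SMART, *Convergence of the Abelian sandpile*, Duke Math. J. 162 (2013), pp. 627–642.

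[24] R. PEMANTLE AND Y. PERES, *Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures*, Combin. Probab. Comput. 23 (2014), pp. 140–160.

[25] V. S. POGHOSYAN, V. B. PRIEZZHEV AND P. RUELLE, *Return probability for the loop-erased random walk and mean height in the Abelian sandpile model: a proof*, J. Stat. Mech. (2011), P10004.

[26] K. SCHMIDT AND E. VERBITSKIY, *Abelian sandpiles and the harmonic model*, Comm. Math. Phys. 292 (2009), pp. 721–759.
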